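# THE RESPONSE OF THE SOFT EDGE OF GAUSSIAN RANDOM MATRICES TO ARBITRARY PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be a GOE or GUE matrix and let $D_1,\dots,D_p$ be deterministic matrices of the same symmetry. After an explicit centring and scaling, we determine all joint limits of the largest eigenvalues of $W+D_1,\dots,W+D_p$. Nothing is assumed about the ranks, norms, spectra or commutators of the $D_a$. In these units a condition of Lindeberg type is necessary and sufficient for Airy statistics. When it holds, any two edges are correlated as in Dyson's Brownian motion at an explicit time, and they decouple exactly when this time diverges. The results extend to Wigner matrices with three Gaussian moments and bounded higher moments, provided the perturbations are polynomially bounded and the edge scale is polynomially small.

&nbsp;

The local spectral statistics of a large random matrix depend on its symmetry and on little else [1]. Simons and Altshuler [2] argued that this is also true of correlations between the spectra at different values of an external parameter, once the parameter is measured in units set by the level velocities. Their work concerns the bulk of the spectrum.

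Macêdo [3] took the question to the soft edge. He modelled the perturbation by Dyson's Brownian motion [4] and computed the two-point function for unitary symmetry, obtaining what is now called the extended Airy kernel [5]. He proposed that the result describes the response to any external perturbation. Brownian motion, however, adds a fresh Gaussian matrix, whereas an external perturbation is a fixed matrix. One would like to know which fixed matrices produce his function, what replaces the Brownian time, and what the other matrices do.

Several parts of this question have since been studied. The edge limit of Brownian motion is known to be universal for time-dependent Wigner matrices and for minors [6,7], and it has been constructed for all $\beta$ [8]. Eigenvectors of two sufficiently different deformations are known to decorrelate [9]. For a single deformed matrix, Tracy–Widom statistics [10] have been proved under regularity assumptions on the edge [11,12], and perturbations of finite rank produce the Baik–Ben Arous–Péché transition [13]. In the unitary class, determinantal formulae also reach growing or infinite families of spikes [14]. In the bulk, Marchetti, Smolyarenko and Simons [15] found that local perturbations act nonlinearly and differently from extended ones. We know of no result at the edge, even for a single real matrix, that is free of assumptions on the perturbation.

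In this paper we solve the problem at the top edge of the GOE and GUE, for any finite family of perturbations. Theorem 1 gives every joint limit in terms of explicit traces. Theorem 2 gives the exact condition for Airy statistics and, under that condition, identifies the Brownian time and the threshold for independence. A corollary shows when the proposal of ref. [3] is correct and how it fails otherwise. Theorem 3 treats Wigner matrices, under the restrictions stated in the abstract.

Our method is an expansion in ribbon graphs with trees and chains summed out. This reduction was used at the edge by Okounkov, Feldheim and Sodin [6,16], with finitely many spikes by Liu and Zou [17], and in map enumeration in ref. [18]. The new ingredient is Lemma 2, which bounds every graph independently of the dimension and of the perturbations. In the Gaussian case it replaces the local laws, and with them their regularity assumptions.

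We now define the model. Let $\beta=1$ or $2$, and let $H_a=W_a+D_a$, $1\le a\le p$, be $N\times N$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices. The $D_a$ are deterministic. The $W_a$ are centred and jointly Gaussian, with

$$\langle (W_a)_{ij}(W_b)_{kl}\rangle=c_{ab}\big(\delta_{il}\delta_{jk}+(2/\beta-1)\delta_{ik}\delta_{jl}\big),\qquad 0<c_{ab}\le c_{aa}=1. \tag{1}$$

Brackets denote expectation. Our main interest is $c_{ab}\equiv1$, that is, $W_a=W$. Other values are allowed so that Brownian motion belongs to the same family. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_d$ for Schatten norms.

Let $\omega_a>\lambda_{\max}(D_a)$ be the unique solution of

$$\operatorname{Tr}(\omega_a-D_a)^{-2}=1, \tag{2a}$$

and put

$$M_a=(\omega_a-D_a)^{-1},\quad E_a=\omega_a+\operatorname{Tr}M_a,\quad s_a=(\operatorname{Tr}M_a^3)^{1/3},\quad A_a=M_a/s_a. \tag{2b}$$

Thus $A_a>0$, $\operatorname{Tr}A_a^3=1$, $\operatorname{Tr}A_a^2=s_a^{-2}$ and $N^{-1/6}\le s_a\le1$. Every positive matrix $A$ with $\operatorname{Tr}A^3=1$ arises in this way, from $D=-\|A\|_2A^{-1}$. The rescaled levels, in decreasing order, are

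$$x_i^a=(\lambda_i(H_a)-E_a)/s_a, \tag{3}$$

with $x_i^a=-\infty$ for $i>N$. For $D_a=0$ this is the usual $N^{1/6}(\lambda_i-2\sqrt N)$. The parameters that survive in the limit are

$$\tau(a_1,\dots,a_d)=\operatorname{Tr}(A_{a_1}\cdots A_{a_d}),\qquad d\ge3, \tag{4a}$$

$$g_{ab}=\frac{c_{ab}^{-1}-\operatorname{Tr}M_aM_b}{s_as_b}\ \ge\ \frac{\operatorname{Tr}(M_a-M_b)^2}{2s_as_b}. \tag{4b}$$

Equality holds in (4b) when $c_{ab}=1$. By Hölder's inequality, $|\tau|\le1$.

We first collect some deterministic facts, dropping the index $a$. Adding a constant to $D$ changes neither $M$ nor the $x_i$, so we assume $D\ge0$. Let $\mathcal M(z)$ be the power series in $1/z$ that solves

$$\mathcal M=(z-D-\operatorname{Tr}\mathcal M)^{-1}. \tag{5}$$

It is obtained by iterating $\mathcal M\mapsto z^{-1}[1+(D+\operatorname{Tr}\mathcal M)\mathcal M]$ from zero. Its coefficients are therefore diagonal and nonnegative in an eigenbasis of $D$. At $z=E$ the iteration is monotone and has $M$ as a fixed point. Hence the series converges for $|z|\ge E$, and

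$$|\mathcal M(z)|\le\mathcal M(|z|)\le (E/|z|)\,M. \tag{6}$$

For $z=E+s\zeta$ with $\operatorname{Re}\zeta>0$, define $u(\zeta)=s\,(z-\operatorname{Tr}\mathcal M(z)-\omega)$. Equation (5) becomes

$$\mathcal M(z)=sB,\qquad B=\frac{A}{1+uA},\qquad \zeta=Q(u):=\int\frac{u^2}{1+u\alpha}\,\nu(d\alpha). \tag{7}$$

Here $\nu=\sum_j\alpha_j^3\delta_{\alpha_j}$ is a probability measure on $[0,1]$, built from the eigenvalues $\alpha_j$ of $A$. We have

$$\operatorname{Re}u(\zeta)\ge u(\operatorname{Re}\zeta)>0,\qquad |\zeta|^{1/2}\le|u(\zeta)|\le\max(1,3|\zeta|). \tag{8}$$

The first statement follows from (6), and the lower bound on $|u|$ from $|1+u\alpha|\ge1$. For the upper bound, the numbers $(\alpha+1/u)^{-1}$ lie in one quadrant, so $|\zeta|\ge|u|^2/(\sqrt2(1+|u|))$.

For real $u>0$, the identity $Q=u\operatorname{Tr}A^2+\operatorname{Tr}(B-A)$ and (7) give

$$Q'=\operatorname{Tr}(A^2-B^2),\qquad Q''=2\operatorname{Tr}B^3,\qquad 2u\operatorname{Tr}B^3\le Q'\le 2Q/u\le2u. \tag{9}$$

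In particular $Q$ is an increasing convex bijection of $[0,\infty)$.

Finally, $\operatorname{Tr}\mathcal M$ is the Stieltjes transform of a positive measure of mass $N$, the deformed semicircle law [19]. By (6), its image $\rho$ in the variable (3) is supported in $(-\infty,0]$, and

$$\int\frac{\rho(dx)}{\zeta-x}=s\operatorname{Tr}M+s^2\zeta-u(\zeta). \tag{10}$$

We shall compute the cumulants of the linear statistics

$$X_a(f)=\sum_i f(x_i^a),\qquad f(x)=\int h(t)e^{tx}\,dt,\quad h\in C_c^\infty(0,\infty).$$

Call this class of functions $\mathcal F$. Its members are entire and decay faster than any power in every left half-plane.

Fix labels $a_1,\dots,a_k$ and points $\zeta_1,\dots,\zeta_k$ in the right half-plane. A subscript $j$ on $A,s,u,B,\mathcal M$ refers to the label $a_j$ and the point $\zeta_j$. Using $A-B=uAB$, define

$$\Phi_{ij}=\frac{c_{a_ia_j}^{-1}-\operatorname{Tr}\mathcal M_i\mathcal M_j}{s_is_j}=g_{a_ia_j}+u_i\operatorname{Tr}(A_iB_iA_j)+u_j\operatorname{Tr}(B_iA_jB_j). \tag{11}$$

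By (6) and the Cauchy–Schwarz inequality, $\operatorname{Re}\Phi_{ij}>0$.

Take $k$ oriented polygons, the $j$-th with $\ell_j\ge1$ numbered sides. A *gluing* is a pairing of all the sides that produces a connected surface. For $\beta=2$ paired sides are identified with opposite orientations, and for $\beta=1$ in either of the two ways. The pairs become the edges of a graph, and the corners merge into its vertices. The *excess* $n\ge-1$ is the number of edges minus the number of vertices. A *core* is a gluing whose vertices all have degree at least three. For $n\ge1$ put

$$w_{k,n}=\sum_{\text{cores of excess }n}\frac1{\ell_1\cdots\ell_k}\prod_{\text{vertices}}\operatorname{Tr}(B_{j_1}\cdots B_{j_d})\prod_{\text{edges}}\Phi_{ij}^{-1}. \tag{12a}$$

Here $j_1,\dots,j_d$ are the polygons met on going round the vertex, in the order in which Wick's rule contracts the indices, and $i,j$ are the polygons on the two sides of the edge. Put also

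$$w_{1,0}=-\Big(\frac1\beta-\frac12\Big)\log\Phi_{11},\qquad w_{2,0}=-\frac2\beta\log\Phi_{12},\qquad w_{k,0}=0\quad(k\ge3). \tag{12b}$$

**Lemma 1.** *For $f_1,\dots,f_k\in\mathcal F$, the joint cumulant of $X_{a_1}(f_1),\dots,X_{a_k}(f_k)$ equals*

$$\kappa_k=-\delta_{k1}\int f_1(\zeta)u_{a_1}(\zeta)\frac{d\zeta}{2\pi i}+\sum_{n\ge0}\int w_{k,n}\prod_{j=1}^k f_j'(\zeta_j)\frac{d\zeta_j}{2\pi i}. \tag{13}$$

*In each term the contours are arbitrary upward vertical lines in the right half-plane. For $k=1$ the first term is $\int f_1\,d\rho_{a_1}$.*

*Proof.* Put $R=(z-D)^{-1}$. As series in $1/z$,

$$\sum_{m\ge1}\frac{\operatorname{Tr}H^m}{mz^m}=-\operatorname{Tr}\log(1-D/z)+\sum_{\ell\ge1}\frac{\operatorname{Tr}(RW)^\ell}{\ell}.$$

By Wick's rule, the joint cumulant of $k$ copies of the last sum is a sum over gluings, with weight $1/(\ell_1\cdots\ell_k)$. Each edge carries a factor $c_{a_ia_j}$. Each vertex carries the trace of the product of the matrices $R_j$ at its corners. For $\beta=1$ transposes also appear, but $R_j$ is then symmetric.

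Gluings of excess $-1$ are plane trees and require $k=1$. Together with the deterministic term, they contribute $\operatorname{Tr}\mathcal M(z)$ to the series of $\langle\operatorname{Tr}(z-H)^{-1}\rangle$, because (5) is the recursion for rooted plane trees.

In any other gluing, delete vertices of degree one repeatedly. Summing over the trees that can be attached at a corner replaces $R_j$ by $\sum_m R_j(R_j\operatorname{Tr}\mathcal M_j)^m=\mathcal M_j$.

If $n=0$, a cycle of some length $m$ remains. It comes either from two $m$-gons, which can be so glued in $2m/\beta$ ways, or, for $\beta=1$, from one $2m$-gon in one way. Summing over $m$ gives (12b) up to additive constants.

If $n\ge1$, suppress also the vertices of degree two, which leaves a core. Summing over the subdivisions of an edge gives

$$\frac{c_{a_ia_j}}{1-c_{a_ia_j}\operatorname{Tr}\mathcal M_i\mathcal M_j}=\frac1{s_is_j\Phi_{ij}}.$$

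Each polygon has as many corners as sides, so these factors $s_j$ cancel those in $\mathcal M_j=s_jB_j$. This gives (12a).

The symmetry factors are preserved by these reductions. The weight $1/(\ell_1\cdots\ell_k)$ counts gluings up to rotations of the polygons, each with the inverse order of its stabilizer. A rotation preserving a gluing is the same as a rotation of the reduced gluing that preserves it together with the attached trees and subdivisions. By the orbit–stabilizer formula, the latter may be summed freely.

To obtain $X_a(f)$, up to a constant, we multiply the series by $F'(z)$, where $F(z)=f((z-E_a)/s_a)$, and take the coefficient of $1/z$. Since $F$ has exponential type, the resulting expansion converges absolutely. Indeed, for some $t$ it is dominated by a constant times the Wick expansion of the finite quantity $\langle(\operatorname{Tr}e^{t(W+\max_a\|D_a\|)})^k\rangle$. We may therefore group the terms as above.

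By (6), the generating function of each group is holomorphic for $|z_j|>E_{a_j}$, including infinity. Its contribution is thus an integral over circles, and the decay of $F'$ lets us open these into vertical lines. Polynomials integrate to zero against $f$ and $f'$. This removes the additive constants above and the affine part of (10). ∎

The next lemma contains the estimate on which everything rests. Write $f_L(x)=f(x/L)$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, if $n\ge1$ and all $\operatorname{Re}\zeta_j\ge\xi>0$,*

$$|w_{k,n}|\le k!\,\big(C_0\,n\,\xi^{-3/2}\big)^n. \tag{14}$$

*If each $f_j$ in (13) is replaced by $(f_j)_L$ with $L\ge1$, the first term is $O(L^2)$ and the term $n=0$ is $O(1)$. The remaining series converges absolutely and uniformly in the model, and its sum is at most*

$$k!\,C^kL^{-3/2}\exp(Ck^3/L^3). \tag{15}$$

*The constants depend only on upper bounds for the supports and the $C^3$ norms of the functions $h_j$.*

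*Proof.* Put $K=(\xi/2)^{3/2}$. For each label choose $v>0$ with $v^2Q'(v)=K$. By (9), $v^3\ge K/2$, so convexity gives $Q(v)\le K/v\le\xi$. By (8), $\operatorname{Re}u_j\ge v_j$, and hence $|B_j|\le\bar B_j:=A_j(1+v_jA_j)^{-1}$. Since $\bar B_j\le1/v_j$, (9) gives

$$\operatorname{Tr}\bar B_j^{\,d}\le Kv_j^{-d}\quad(d\ge3),\qquad \|\mathcal M_j\|_2^2\le1-Ks_j^2/v_j^2 .$$

Hölder's inequality now yields

$$|\operatorname{Tr}B_{j_1}\cdots B_{j_d}|\le\frac K{v_{j_1}\cdots v_{j_d}},\qquad \operatorname{Re}\Phi_{ij}\ge\frac{2-\|\mathcal M_i\|_2^2-\|\mathcal M_j\|_2^2}{2s_is_j}\ge\frac K{v_iv_j}.$$

The factors $v_j$ cancel between corners and sides. The product over the vertices and edges of a core is therefore at most $K^{-n}$ in modulus.

It remains to count. A core has at most $3n$ edges, and $k\le n+2$ by Euler's formula. Choose a spanning tree, orient the vertices consistently along it, and cut the other $n+1$ edges in half. The result is a plane tree with at most $6n$ edges, whose leaves are the $2n+2$ cut ends. The graph on its surface is recovered from this tree, a pairing of the leaves, and a twist for each pair. There are thus at most $4^{6n}(2n+1)!!\,2^{n+1}$ such graphs. Labelling and orienting the faces gives a factor of at most $k!\,2^k$, and numbering their sides cancels the weight in (12a). This proves (14).

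On the line $\operatorname{Re}\zeta=\xi$, integration by parts in $t$ gives $\int|f_L'(\zeta)||d\zeta|\le Ce^{C\xi/L}$. In the $n$-th term take $\xi=L+(e^2C_0n)^{2/3}$. That term is then at most

$$k!\,C^kL^{-3/2}\exp(-n+Ckn^{2/3}/L),$$

and summation gives (15).

For the other terms take $\xi=L$. The first is $O(L^2)$ by (8). A holomorphic map $\Phi$ of the right half-plane into itself satisfies $|\Phi'/\Phi|\le1/\operatorname{Re}\zeta$, by the Schwarz–Pick lemma. One integration by parts in $\zeta_1$ therefore bounds the term $n=0$. ∎

We can now pass to the limit and state the main result.

**Theorem 1.** *Fix $p$ and $\beta\in\{1,2\}$. Consider any sequence of models (1) along which every $\tau(a_1,\dots,a_d)$ converges and every $g_{ab}$ converges in $[0,\infty]$.*

*(a) The array $(x_i^a)$ converges in law, with entries in $[-\infty,\infty)$. Almost surely each limiting spectrum is nonempty and has finitely many points in every half-line $[x,\infty)$.*

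*(b) The limit depends only on $\beta$ and on the limits of $\tau$ and $g$. It is determined by its cumulants, which are the termwise limits of (13).*

*(c) If the labels are divided into groups with $g_{ab}\to\infty$ between different groups, then the groups are independent in the limit.*

Since $|\tau|\le1$, every sequence of models has a subsequence to which the theorem applies. It therefore describes all possible limits of (3).

*Proof.* The moments of $\nu_a$ are among the $\tau$. Hence $\nu_a$ converges, so does $Q_a$, and so does $u_a(\zeta)$ for real $\zeta>0$. By (8) and Vitali's theorem, $u_a$ converges throughout the right half-plane.

Regard the traces in (11) and (12a) as functions of the variables $u_j$. They are holomorphic and uniformly bounded for $\operatorname{Re}u_j>-1/2$. Their Taylor coefficients at zero are finite signed sums of the $\tau$, so these traces converge too. If $g_{a_ia_j}\to\infty$, then $\Phi_{ij}^{-1}$ and the derivatives of $\log\Phi_{ij}$ tend to zero. By Lemma 2 and dominated convergence, every cumulant (13) converges to a limit that depends only on the stated data.

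Let $\mathcal N_a(x)$ be the number of levels $x^a_i$ above $x$. Take $f\in\mathcal F$ with $h\ge0$, $\int h=1$ and support in $[1,2]$. Lemma 2 gives $\langle\mathcal N_a(x)\rangle\le Ce^{-x}$ for $x\ge0$, and $\langle\mathcal N_a(-L)\rangle\le CL^2$ for $L\ge1$. With $L=k^{2/3}$, the mean of $X_a(f_L)$ is $O(k^{4/3})$, and its $j$-th cumulant is at most $j!\,C^j$ for $2\le j\le k$. Since $\mathcal N_a(x)\le C_xX_a(f_L)$, it follows that

$$\langle\mathcal N_a(x)^k\rangle\le(C_xk^{4/3})^k. \tag{16}$$

The point processes are therefore tight, and no level escapes to $+\infty$.

Every member of $\mathcal F$ is bounded by $e^{-c|x|}$ times a positive member of $\mathcal F$. So along a convergent subsequence the $X_a(f)$ converge jointly, together with all their moments. Letting each $h_j$ approach a point mass, these moments determine the Laplace transforms of the moment measures of the limit, and hence the measures themselves.

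For continuous, compactly supported $\varphi_a\ge0$, the moments $m_k$ of $\sum_aX_a(\varphi_a)$ are thus determined. By (16) they satisfy Carleman's condition on the half-line, $\sum_km_k^{-1/2k}=\infty$. So the law of this variable is determined, and the subsequential limit is unique. This proves convergence and (b).

A connected gluing with labels from two groups has an edge between different groups. Hence all mixed cumulants vanish in the limit, and (c) follows from the same uniqueness.

It remains to show that a limiting spectrum is nonempty. The limit of $\nu$ has the form $\nu_0\delta_0+\sum_j\alpha_j^3\delta_{\alpha_j}$, with $\alpha_j>0$. If $\nu_0=0$ and the sum is finite, (b) identifies the limit with the finite model $A=\operatorname{diag}(\alpha_j)$. Otherwise use (9) and (10), with $v=u(L)\ge\sqrt L$:

$$\int\frac{\rho(dx)}{(1-x/L)^3}=\frac{Q(v)^3Q''(v)}{2Q'(v)^3}\ge\frac18\int\Big(\frac v{1+v\alpha}\Big)^3\nu(d\alpha).$$

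The limit of the right side diverges as $L\to\infty$. The uniform bound $\rho([-L,0])\le CL^2$ controls the tail on the left. Hence the limiting mean of $X(f_L)$ diverges as $L\to\infty$, while its variance stays bounded. There are then infinitely many points almost surely. ∎

As a check, take $\nu=\delta_0$ and $\beta=2$, so that $u=\sqrt\zeta$. The only surviving core with $k=n=1$ is the hexagon glued into a torus, and $w_{1,1}=\frac16(2\sqrt\zeta)^{-3}$. Equation (13) gives $\langle\sum_ie^{tx_i}\rangle=(4\pi t^3)^{-1/2}(1+t^3/12+\cdots)$. This agrees with the known value $(4\pi t^3)^{-1/2}e^{t^3/12}$ for the Airy process.

We next decide when the limit is universal. By the Airy$_\beta$ process we mean the limit of (3) for $D=0$ [10]. By the Dyson edge at times $t_1,\dots,t_p$ we mean the limit for $D_a=0$ and $c_{ab}=\exp(-|t_a-t_b|N^{-1/3})$, which is stationary Brownian motion. The relevant condition is

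$$\|A\|^3=\frac{(\omega-\lambda_{\max}(D))^{-3}}{\operatorname{Tr}(\omega-D)^{-3}}\longrightarrow0. \tag{17}$$

**Theorem 2.** *Consider any sequence of models (1).*

*(a) The rescaled levels (3) of one matrix converge to the Airy$_\beta$ process if and only if (17) holds.*

*(b) Suppose (17) holds for every $a$. Then the joint law converges if and only if every $g_{ab}$ converges in $[0,\infty]$, and the limit depends only on $\beta$ and these numbers. If $g_{ab}\to|t_a-t_b|$, it is the Dyson edge at times $t_a$. Two of the limiting spectra are independent if and only if $g_{ab}\to\infty$.*

For two matrices, every finite limit $g$ is of the form $|t_1-t_2|$. For $\beta=2$ and $0<g<\infty$, the covariance of the two limiting level densities is therefore [3,5]

$$S(x,y)=\int_0^\infty\!\!\int_0^\infty \mathrm{Ai}(x-z)\mathrm{Ai}(y-z)\mathrm{Ai}(x+z')\mathrm{Ai}(y+z')\,e^{-g(z+z')}\,dz\,dz'. \tag{18}$$

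This is Macêdo's function, with his $\delta\hat u^2$ equal to $2g$.

Condition (17) holds whenever $\omega-\lambda_{\max}(D)\gg N^{1/6}$. It also holds whenever the multiplicity of $\lambda_{\max}(D)$ diverges, however slowly and whatever the rest of the spectrum does.

*Proof.* Under (17), every $\tau$ with $d\ge4$ tends to zero. Since $\operatorname{Tr}A^3=1$, Theorem 1 gives sufficiency in (a).

Suppose $g_{ab}$ is bounded. By (4b),

$$|s_a-s_b|^2\le\|M_a-M_b\|_3^2\le\|M_a-M_b\|_2^2\le2g_{ab}s_as_b,$$

so $s_a$ and $s_b$ are comparable. Then (17) gives $\|M_a-M_b\|_3^3\le\|M_a-M_b\|\,\|M_a-M_b\|_2^2=o(s_a^3)$. It follows that $s_a/s_b\to1$ and $\|A_a-A_b\|_3\to0$.

Now let all $g_{ab}$ converge. In a gluing that contributes to the limit, all labels are linked by finite values of $g$. Hence trivalent vertices have weight one, all other vertices have weight zero, and $\Phi_{ij}\to g_{a_ia_j}+\sqrt{\zeta_i}+\sqrt{\zeta_j}$. The limit thus depends only on $g$. For stationary Brownian motion, (4b) gives $g_{ab}\to|t_a-t_b|$, which identifies the limit in that case.

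To recover $g=g_{ab}$ from the limit, take $h\ge0$ not identically zero and use $-\log\Phi=\int_0^\infty(e^{-y\Phi}-e^{-y})\,dy/y$. By (13) and (15),

$$\operatorname{Cov}\big(X_a(f_L),X_b(f_L)\big)=\frac2\beta\int_0^\infty\phi(y)^2e^{-gy/\sqrt L}\,\frac{dy}y+O(L^{-3/2}), \tag{19}$$

where $\phi(y)=\int h(t)\,y\,(4\pi t)^{-1/2}e^{-y^2/4t}dt>0$. For finite $g$ this has a positive limit as $L\to\infty$, and its term of order $L^{-1/2}$ determines $g$. For $g=\infty$ the covariance vanishes. Passing to subsequences completes the proof of (b).

For necessity in (a), take a subsequence along which $\nu$ converges, and suppose the limit process is Airy$_\beta$. From now on $u$ and $\nu$ denote the limits. We must show $\nu_0=\nu(\{0\})=1$. Since $Q(u)/u^2$ decreases to $\nu_0$, the ratio $u(L)^2/L$ increases to $1/\nu_0$.

The functions $U_L(\zeta)=u(L\zeta)/u(L)$ have positive real part and satisfy $U_L(1)=1$. They therefore form a normal family, with a uniform polynomial bound on $\operatorname{Re}\zeta\ge1$. By Lemma 2,

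$$\langle X(f_L)\rangle=-L\,u(L)\int f(\zeta)U_L(\zeta)\frac{d\zeta}{2\pi i}+O(1).$$

If $\nu_0>0$, then $U_L\to\sqrt\zeta$, and this mean is asymptotic to $\nu_0^{-1/2}$ times the Airy mean. Hence $\nu_0=1$.

Suppose $\nu_0=0$. The Airy mean is $O(L^{3/2})$, so any subsequential limit $U$ of $U_L$ integrates to zero against all of $\mathcal F$. Its inverse Laplace transform is then supported at the origin, and $U$ is a polynomial. It is affine because $\operatorname{Re}U\ge0$, and nonconstant because $U(4)\ge2$. For a single matrix, $\Phi_{12}=(\zeta_1-\zeta_2)/(u_1-u_2)$. So after rescaling, the derivatives of $\log\Phi_{12}$ tend to zero, and $\operatorname{Var}X(f_L)\to0$ along the subsequence. This contradicts (19) with $g=0$. ∎

We now return to the question of ref. [3], in which the pure ensemble is compared with a perturbed one.

**Corollary.** *Let $H_1=W$ and $H_2=W+V$, with $N\to\infty$. Put $T=N^{1/6}M_2-N^{-1/3}$.*

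*(a) If $\operatorname{Tr}T^2\to\infty$, the two edges are independent in every subsequential limit.*

*(b) Suppose $\operatorname{Tr}T^2\to\gamma<\infty$ and, for each $j$, the $j$-th largest eigenvalue of $T$ tends to $b_j$. Then the joint limit exists and depends only on $\beta$, $\gamma$ and $(b_j)$. The values that occur are exactly those with $b_1\ge b_2\ge\dots\ge0$ and $\sum_jb_j^2\le\gamma$. The limit is a Dyson edge if and only if $b_1=0$, and then $g=\gamma/2$.*

*Proof.* Put $r=s_2/s_1\ge1$. Then $A_1=N^{-1/3}$, $rA_2=A_1+T$ and $2gr=\operatorname{Tr}T^2$. Also $r\le1+\|T\|_2$, so (a) follows from Theorem 1.

In (b), $T\ge-N^{-1/3}$ gives $b_j\ge0$, and Fatou's lemma gives $\sum b_j^2\le\gamma$. For $d\ge3$ we have $\operatorname{Tr}T^d\to\sum b_j^d$. Since $|\operatorname{Tr}T|\le\sqrt N\|T\|_2$, the trace of any monomial of degree at least three containing both $A_1$ and $T$ tends to zero. Hence $r^3\to1+\sum b_j^3$, and all the parameters (4) converge to functions of $\gamma$ and $(b_j)$. Condition (17) holds for $A_2$ exactly when $b_1=0$.

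To realize given values, take a diagonal $T'$ with entries $b_j$ for $j\le N^{1/3}$. Let the remaining entries be $\pm((\gamma-\sum b_j^2)/N)^{1/2}$ with alternating signs. For large $N$ the matrix $P=N^{-1/3}+T'$ is positive, and $\operatorname{Tr}P^2=N^{1/3}+O(1)$. The choice $V=-\|P\|_2P^{-1}$ then gives $\|T-T'\|_2\to0$. ∎

These parameters have the same form as those of the ergodic unitarily invariant measures on infinite Hermitian matrices [20], except that only nonnegative $b_j$ occur. Two examples show the role of the level velocities.

First let $\operatorname{Tr}V=0$ and $\|V\|=o(\sqrt N)$. Expanding (2a) gives $\omega/\sqrt N=1+O(N^{-2}\operatorname{Tr}V^2)$. Hence $\|T\|\to0$ and $\operatorname{Tr}T^2\sim N^{-5/3}\operatorname{Tr}V^2$. In the GUE the velocity $\psi^*V\psi$ of a level has variance $\operatorname{Tr}V^2/(N(N+1))$. Thus $2g$ is the mean square velocity in edge units, and both the function and the rescaling of ref. [3] are correct.

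Next let $V$ be $\theta\sqrt N$ times a projection of rank $\lfloor\mu N^{2/3}\rfloor$, with $\theta<1$ and $\mu>0$ fixed. Now $\omega/\sqrt N=1+O(N^{-1/3})$ and $\|T\|\to0$, so (18) still holds. However, $2g=\mu\theta^2/(1-\theta)^2$, whereas the velocities predict $\mu\theta^2$.

Finally we show that the entries need not be Gaussian. Some restriction is necessary here, because well separated outliers, for which $s$ is of order one, can depend on the law of the entries [21].

**Theorem 3.** *Let $W_1=\dots=W_p=W$ have independent entries up to symmetry, with $\langle|W_{ij}|^k\rangle\le C_k$ for every $k$. Suppose the joint moments of their real and imaginary parts agree with those of (1) up to order three. Let $N\to\infty$, and assume $\|D_a\|\le N^{C}$ and $s_a\le N^{-\epsilon_0}$ for fixed $C,\epsilon_0>0$. Then Theorems 1 and 2 and the Corollary hold, with the same limit laws.*

Since $s^3\le\|M\|$, the last assumption holds as soon as $\omega_a-\lambda_{\max}(D_a)\ge N^{3\epsilon_0}$.

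*Proof.* It suffices to prove convergence to the Gaussian limit in Theorem 1, since the other statements follow along subsequences. We use the self-consistent comparison method of Knowles and Yin [12]. An event is *overwhelming* if its complement has probability $O(N^{-c})$ for every $c$. We write $Y\prec Z$ if $|Y|\le N^\epsilon Z$ is overwhelming for every $\epsilon>0$, uniformly in all parameters.

Fix one label. Let $G(z)=(z-H)^{-1}$, and for $\eta\ge1$ put

$$z_\eta=E+s\eta(1+i),\qquad J_k(\eta)=|\operatorname{Im}G_{kk}(z_\eta)|,$$

$$m_k(\eta)=\|\mathcal M(E+s\eta)e_k\|,\qquad\theta_k(\eta)=u(\eta)\,m_k(\eta)^2/s .$$

The function $m_k(\eta)$ decreases, and it is bounded both by $m_k:=\|Me_k\|\le s$ and by $s/u(\eta)$. We have $\sum m_k^2=1$ and, by Jensen's inequality, $\sum m_k^3\le s^3$. Our first aim is

$$J_k(\eta)\prec\theta_k(\eta),\qquad\eta\ge1. \tag{20}$$

*Step 1: deterministic bounds.* Let $\eta_*$ be a large enough power of $N$. Then $\|H-E\|\le s\eta_*$ is overwhelming. For $\eta\ge\eta_*$, (20) is trivial, because $J_k\le1/(s\eta)\le C\theta_k$. For $\eta'\ge\eta$, the spectral theorem and the concavity of $u$ give

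$$J_k(\eta)\le C(\eta'/\eta)J_k(\eta'),\qquad\theta_k(\eta')\le(\eta'/\eta)\theta_k(\eta). \tag{21}$$

So it is enough to prove (20) for $N^\epsilon\le\eta\le\eta_*$, with $\epsilon>0$ arbitrary.

Suppose that $J_k(\eta')\le\Lambda\theta_k(\eta')$ for all $k$ and all $\eta'=2^j\eta\le2\eta_*$, $j\ge0$. Every eigenvalue satisfies $|z_\eta-\lambda|^{-1}\le C\sum_{\eta'}s\eta'|z_{\eta'}-\lambda|^{-2}$. The Cauchy–Schwarz inequality then gives

$$|G_{kl}(z_\eta)|\le C\sum_{\eta'}\sqrt{J_k(\eta')J_l(\eta')}\le C\Lambda\log N\,\min\big(m_k(\eta),m_l(\eta)\big). \tag{22}$$

*Step 2: the Gaussian case of (20).* Put $\zeta=\eta(1+i)$, and write $(\zeta-x)^{-1}=\int_0^\infty e^{-t\zeta}e^{tx}dt$ for $x<\eta$. Split the integral by a smooth dyadic partition of unity. The part with $t\ge1$ is negligible, because $x_1\le\eta/2$ is overwhelming. The part with $t$ of order $1/L$, for $L=1,2,4,\dots$, has the form $L^{-1}f_L(x)$, where $h$ is supported in $[1/2,2]$ and uniformly bounded in $C^3$. By Lemma 2, every moment of $X(f_L)-\int f_L\,d\rho$ is uniformly bounded. Summing over $L$ gives

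$$\operatorname{Tr}G-\operatorname{Tr}\mathcal M\prec1/s,\qquad \|G\|_2^2=\frac{|\operatorname{Im}\operatorname{Tr}G|}{s\eta}\prec s^{-2},$$

where the second bound uses (8) and (10). By interlacing, both bounds also hold for the resolvents of minors with one or two indices removed.

Work in an eigenbasis of $D$. Schur's formulae and the usual large deviation bounds for quadratic forms [22] give $G_{ii}^{-1}-\mathcal M_{ii}^{-1}\prec1/s$ and $G_{ij}\prec|G_{ii}G^{(i)}_{jj}|/s$ for $i\ne j$. Here $G^{(i)}$ belongs to the minor, and obeys the first bound as well. Since $|\mathcal M_{ii}|\le sN^{-\epsilon/2}$, we obtain $G_{ij}-\mathcal M_{ij}\prec|\mathcal M_{ii}\mathcal M_{jj}|/s$ for all $i,j$.

The law of $H$ is invariant under conjugation by a diagonal matrix of independent random signs. Applying the large deviation bound to these signs gives

$$y^*(G-\mathcal M)y\prec\|\mathcal My\|^2/s$$

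for every deterministic vector $y$. Moreover $|\operatorname{Im}y^*\mathcal My|=|\operatorname{Im}u(\zeta)|\,\|\mathcal My\|^2/s$, and $|u(\zeta)|\le Cu(\eta)$ by the Schwarz–Pick lemma. With (6) and $u(\eta)\ge1$, this proves (20).

*Step 3: changing one entry.* Let each entry of $W^t$ independently follow the given law with probability $t$, and the Gaussian law otherwise. Let $\Psi(W)$ and its derivatives up to order four be bounded by a power of $N$. Suppose that, on an overwhelming event, its fourth derivatives in the entry $(i,j)$ are at most $K_{ij}$ whenever that entry is reset to a value of modulus at most $N^\delta$. The derivative $d\langle\Psi(W^t)\rangle/dt$ is a sum, over the entries, of differences between the two laws. Taylor expansion about zero and the matching of three moments give

$$\Big|\frac d{dt}\langle\Psi(W^t)\rangle\Big|\le C\Big\langle\sum_{i\le j}K_{ij}\Big\rangle+O(N^{-1}), \tag{23}$$

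where $K_{ij}$ is set to zero off the event.

To bound derivatives, let $I=\{i,j\}$ and suppose $|G_{kl}|\le\sqrt{q_kq_l}$ for $k,l\in I$. Let $\Delta$ be supported on the entries $(i,j)$ and $(j,i)$, with arbitrary complex values of modulus at most $R_{ij}=(16q_iq_j)^{-1/2}$. On the block $I$ put $q=\operatorname{diag}(q_l)$, $\hat G=q^{-1/2}G_{II}q^{-1/2}$ and $\hat\Delta=q^{1/2}\Delta q^{1/2}$. Then $\|\hat G\|\le2$ and $\|\hat\Delta\|\le1/4$. Adding $\Delta$ to $H$ changes $G$ by $Gq^{-1/2}\hat\Delta(1-\hat G\hat\Delta)^{-1}q^{-1/2}G$. The change in any diagonal entry $G_{kk}$ is therefore holomorphic in $\Delta$ and bounded by

$$\sum_{l\in I}\big(|G_{kl}|^2+|G_{lk}|^2\big)/q_l. \tag{24}$$

The same bound holds at $\bar z$.

*Step 4: the general case of (20).* Put $\delta=\min(\epsilon,\epsilon_0)/30$. Assume (20) for all $W^t$ on the scales $\eta'\ge N^\delta\eta$. By (21) and (22), on an overwhelming event we have, at $z_\eta$,

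$$F:=J_k(\eta)/\theta_k(\eta)\le N^{3\delta},\qquad|G_{ll'}|\le N^{4\delta}\min\big(m_l(\eta),m_{l'}(\eta)\big)\quad\text{for all }l,l'.$$

Put $y_l=(|G_{kl}|^2+|G_{lk}|^2)/\theta_k(\eta)$ and $q_l=N^{4\delta}m_l+y_l$. Then $q_l\le3N^{8\delta}s$, so $R_{ij}\gg N^\delta$. The Ward identity gives $\sum_ly_l=2F/(s\eta)$.

By (24), the holomorphic extension of $F$ changes by at most $y_i/q_i+y_j/q_j\le2$ within the radius $R_{ij}$. For $\Psi=F^r$, Cauchy's estimate therefore allows

$$K_{ij}=C_r(1+F^r)(q_iq_j)^2(y_i/q_i+y_j/q_j).$$

The sum of these is at most

$$C_r(1+F^r)\sum_jq_j^2\sum_iy_iq_i\le C_r(1+F^r)N^{22\delta}/\eta\le C_r(1+F^r).$$

By (23), Gronwall's inequality and Step 2, $\langle F^r\rangle\le N^{o(1)}$ for every $r$, uniformly in $t$. This is (20) on the scale $\eta$. A bounded number of such steps leads from $\eta_*$ down to $N^\epsilon$.

*Step 5: comparison of the levels.* For fixed $\zeta$ with $\operatorname{Im}\zeta>0$, let $Y_a(\zeta)=\sum_{i\le N}\arg(\zeta-x_i^a)$. The distances from $z=E_a+s_a\zeta$ to the eigenvalues are comparable to those from $z_1$. So (20) and the proof of (22) give $|\operatorname{Im}G_{ll}|\prec(m_l^a)^2/s_a$ and $G_{kl}\prec\min(m_k^a,m_l^a)$. Take $q_l=N^\delta\max_am_l^a$, now with $\delta=\epsilon_0/30$. Adding $\Delta$ changes $Y_a(\zeta)$ by

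$$\frac1{2i}\Big[\log\det\big(1-\hat G(z)\hat\Delta\big)-\log\det\big(1-\hat G(\bar z)\hat\Delta\big)\Big].$$

This is at most $C\|\operatorname{Im}\hat G\|\le C\sum_{l\in I}N^\delta(m_l^a)^2/(s_aq_l)$, which is itself bounded.

Let $\Psi$ be a function of finitely many $Y_a(\zeta)$, bounded together with its first four derivatives. By Cauchy's estimate, the chain rule and Hölder's inequality,

$$\sum_{i\le j}K_{ij}\le CN^\delta\sum_jq_j^2\sum_{a,i}\frac{q_i(m_i^a)^2}{s_a}\le CN^{4\delta}\max_as_a^2\longrightarrow0 .$$

By (23), $\langle\Psi\rangle$ is asymptotically the same for the two ensembles.

It remains to pass to counting functions. For $0<\sigma\le1$ set

$$\chi_{y,\sigma}(x)=\pi^{-1}\big[2\arg(y+i\sigma-x)-\arg(y+2i\sigma-x)\big].$$

This function increases from $0$ to $1$, with derivative $6\sigma^3/\{\pi[(x-y)^2+\sigma^2][(x-y)^2+4\sigma^2]\}$. It is $O(|x|^{-3})$ at $-\infty$. In the Gaussian case $\langle\mathcal N_a(-L)\rangle\le CL^2$, so the sums $X_a(\chi_{y,\sigma})$ converge jointly to those of the limit process. By the comparison just proved, they do so for $W$ as well. Furthermore,

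$$|\chi_{y,\sigma}-\mathbf 1_{(y,\infty)}|\le C\big(\chi_{y-\sqrt\sigma,\sigma}-\chi_{y+\sqrt\sigma,\sigma}\big)+C\sigma^{3/2}\chi_{y,1}.$$

Summed over the limit process, the right side tends to zero almost surely as $\sigma\to0$, for all but countably many $y$. Hence the counts $\mathcal N_a(y)$ converge jointly to the same limit as in the Gaussian case, and so do the ordered levels. ∎

To conclude, the joint behaviour of the top edge of the GOE or GUE under arbitrary fixed perturbations is governed by the parameters (4). Macêdo's function is universal under condition (17), and outside that condition the rescaled spectrum does not have Airy statistics. The role of his rescaled parameter is played by the distance $\|M_a-M_b\|_2/\sqrt{s_as_b}$, which for weak perturbations of the GUE reduces to the root mean square level velocity in edge units. We have not treated interior edges, the symplectic class or the Laguerre ensembles. Beyond Theorem 2, we do not claim that different parameters always give different laws.

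**References**

[1] Mehta M. L., *Random Matrices*, 2nd edition (Academic, New York) 1991.

[2] Simons B. D. and Altshuler B. L., Phys. Rev. Lett., **70** (1993) 4063.

[3] Macêdo A. M. S., Europhys. Lett., **26** (1994) 641; arXiv:cond-mat/9404038.

[4] Dyson F. J., J. Math. Phys., **3** (1962) 1191.

[5] Forrester P. J., Nagao T. and Honner G., Nucl. Phys. B, **553** (1999) 601; Prähofer M. and Spohn H., J. Stat. Phys., **108** (2002) 1071.

[6] Sodin S., Int. Math. Res. Not. (2015) 7575; arXiv:1312.1007.

[7] Bao Z., Cipolloni G., Erdős L., Henheik J. and Kolupaiev O., arXiv:2503.06549.

[8] Gorin V., Xu J. and Zhang L., arXiv:2411.10829; see also Huang J., Xu S. and Xu Y., arXiv:2611.25364.

[9] Cipolloni G., Erdős L., Henheik J. and Kolupaiev O., arXiv:2410.10718.

[10] Tracy C. A. and Widom H., Commun. Math. Phys., **159** (1994) 151; **177** (1996) 727; Ramírez J., Rider B. and Virág B., J. Amer. Math. Soc., **24** (2011) 919.

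[11] Shcherbina T., J. Stat. Phys., **143** (2011) 455; Lee J. O. and Schnelli K., Rev. Math. Phys., **27** (2015) 1550018; Capitaine M. and Péché S., Probab. Theory Relat. Fields, **165** (2016) 117; Landon B. and Yau H.-T., arXiv:1712.03881; Alt J., Erdős L., Krüger T. and Schröder D., Ann. Probab., **48** (2020) 963.

[12] Knowles A. and Yin J., Probab. Theory Relat. Fields, **169** (2017) 257.

[13] Baik J., Ben Arous G. and Péché S., Ann. Probab., **33** (2005) 1643; Bloemendal A. and Virág B., Ann. Probab., **44** (2016) 2726.

[14] Péché S., Probab. Theory Relat. Fields, **134** (2006) 127; Borodin A. and Péché S., J. Stat. Phys., **132** (2008) 275; Dimitrov E., *Airy wanderer line ensembles*, preprint (2024).

[15] Marchetti F. M., Smolyarenko I. E. and Simons B. D., arXiv:cond-mat/0304691; Smolyarenko I. E. and Simons B. D., arXiv:cond-mat/0303475.

[16] Okounkov A., Int. Math. Res. Not. (2000) 1043; Feldheim O. N. and Sodin S., Geom. Funct. Anal., **20** (2010) 88.

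[17] Liu D.-Z. and Zou G., arXiv:2604.20215, and references therein.

[18] Chapuy G., Marcus M. and Schaeffer G., SIAM J. Discrete Math., **23** (2009) 1587.

[19] Pastur L. A., Theor. Math. Phys., **10** (1972) 67; Biane P., Indiana Univ. Math. J., **46** (1997) 705.

[20] Pickrell D., Pacific J. Math., **150** (1991) 139; Olshanski G. and Vershik A., Amer. Math. Soc. Transl. Ser. 2, **175** (1996) 137.

[21] Capitaine M., Donati-Martin C. and Féral D., Ann. Probab., **37** (2009) 1.

[22] Benaych-Georges F. and Knowles A., *Lectures on the local semicircle law for Wigner matrices*, arXiv:1601.04055.
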